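# A valley that traps the Louvain algorithm for surprise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotical surprise is a quality function for community detection, commonly optimized by a Louvain algorithm started from singletons. We ask when this algorithm finds communities that surprise itself strongly prefers. We consider the planted partition model with $n$ nodes, a fixed number of equal blocks and average degree $k=n^\beta$, where $0<\beta<1$. We show that a valley in the landscape of surprise separates fine partitions from coarse ones. For $\beta<1/3$, and for $1/2<\beta<2/3$ outside an explicit sequence of exponents, the algorithm ends on the fine side with high probability. It then returns at least about $k/2$ communities and attains a fraction $O(\log n/k)$ of the planted surprise. For $1/3\le\beta<1/2$ the same holds unless its first level takes more than $k/\log n$ sweeps. These failures occur even when there are no edges between the blocks. In that case the exponent $2/3$ is sharp: for $\beta>2/3$ the algorithm recovers the blocks exactly. The same algorithm applied to Erdős–Rényi modularity recovers disconnected blocks for every $\beta$.

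## I. Introduction

Many networks contain groups of nodes that are linked more densely to each other than to the rest. Such communities are commonly detected by choosing a quality function, such as modularity [1], and increasing it with a local search, such as the Louvain algorithm [2]. A method of this kind can fail in two ways. The function may prefer the wrong partition, or the search may never reach the right one.

Surprise [3] scores a partition by how unlikely its number of internal edges would be in a random graph. Traag, Aldecoa and Delvenne [4] approximated it by a Kullback–Leibler divergence, adapted the Louvain algorithm to it, and studied the first kind of failure. They showed that a matching beats two large planted communities when the average degree is below the order of $\log n$.

Less is known about the second kind. Maximizing the original surprise is NP-hard [5]. Xiang *et al.* [6] observed numerically that the nonlinearity of asymptotical surprise hampers the Louvain algorithm. For modularity, Cohen-Addad *et al.* [7] proved recovery for a two-group variant started from a random bisection, and Bhamidi *et al.* [8] found a barrier around partitions that merge two planted blocks. Neither analysis follows the algorithm from singletons. Kiwi *et al.* [9] do follow the related label propagation dynamics from singletons. The degree $n^{2/3}$ also appears in their work, where it determines which label survives.

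Here we ask how dense a network must be before the algorithm of Ref. [4] finds a few large communities. Even for communities that are disconnected from each other, the critical degree turns out to be $n^{2/3}$. The cause is specific to surprise. Its resolution is set by the current partition, so the small dense groups that form first raise the resolution and hide the large communities.

## II. Surprise

Consider a graph with $n$ nodes, $m$ edges and $M=\binom n2$ pairs. A partition has $m_{\rm int}$ internal edges and $M_{\rm int}$ internal pairs. With $q=m_{\rm int}/m$ and $\langle q\rangle=M_{\rm int}/M$, its surprise is

$$
\mathcal S=mD(q\parallel\langle q\rangle),\qquad D(x\parallel y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$

Like the original tail probability, we reward only an excess of internal edges, and set $\mathcal S=0$ if $q\le\langle q\rangle$. Table I lists further notation.

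| Symbol | Meaning |
|---|---|
| $\bar p=m/M$ | density of the graph |
| $\rho=m_{\rm int}/M_{\rm int}$ | density within communities |
| $\rho'=(m-m_{\rm int})/(M-M_{\rm int})$ | density between communities |
| $e(U)$, $e(U,W)$ | edges within $U$, and between $U$ and $W$ |
| $p=k/n$, $L=\log n$ | abbreviations |
| $\phi(z)=z\log z-z+1$ | Poisson rate function |

*Table I. Variables.*

We have $y\phi(x/y)\le D(x\parallel y)\le x\log(x/y)$ for $x>y$. Hence, whenever $\mathcal S>0$,

$$
\bar pM_{\rm int}\,\phi(\rho/\bar p)\le\mathcal S\le m_{\rm int}\log(\rho/\bar p).\tag{1}
$$

### A. Algorithm

Initially every node forms a community bearing its own label. A *sweep* visits all nodes in uniformly random order and gives each visited node the label, possibly an unused one, that maximizes $\mathcal S$. Ref. [4] does not specify how ties are broken. We let the node stay if that is optimal, and otherwise take the smallest optimal label. A *level* repeats sweeps until one changes nothing. The communities are then contracted to single nodes and the next level starts. The algorithm stops when a level changes nothing.

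More generally, a *move* transfers any subset of one community to another, possibly empty, community. The algorithm consists of moves that increase $\mathcal S$.

### B. Planted partition

Fix $r\ge2$, $0\le\mu<1-1/r$ and $0<\beta<1$, and put $k=n^\beta$. The nodes form $r$ equal blocks. Edges appear independently, within and between blocks, with probabilities

$$
p_{\rm in}=\frac{(1-\mu)k}{n/r-1},\qquad p_{\rm out}=\frac{\mu k}{n-n/r}.
$$

With high probability (whp), that is, with probability tending to one, all degrees are $(1+o(1))k$. The planted partition whp has surprise $(1+o(1))mD(1-\mu\parallel1/r)=\Theta(nk)$.

A *zone* is a block if $\mu=0$, and the whole node set if $\mu>0$. Edge probabilities within a zone are of order $p$. A visited node never joins a community to which it has no edge, since being alone is better. Communities therefore always lie within zones. Below, $c$ denotes positive constants that may change from line to line.

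## III. Comparison

### A. Constant Potts model

The constant Potts model [10] maximizes $m_{\rm int}-\gamma M_{\rm int}$ at a fixed resolution $\gamma$. Surprise behaves locally in the same way. The formula

$$
\mathcal S/m=\sup_{\lambda\ge0}\big[\lambda q-\log(1+(e^\lambda-1)\langle q\rangle)\big]
$$

shows that $\mathcal S$ is convex in $(m_{\rm int},M_{\rm int})$. Where $\rho>\rho'>0$, its partial derivatives are $\log(\rho/\rho')$ and $-(\rho-\rho')$. Any change from such a partition therefore satisfies

$$
\Delta\mathcal S\ge\log\frac\rho{\rho'}\,\big(\Delta m_{\rm int}-\gamma\,\Delta M_{\rm int}\big),\qquad\gamma=\frac{\rho-\rho'}{\log(\rho/\rho')}.\tag{2}
$$

This logarithmic mean is familiar as a resolution from likelihood maximization [11]. It increases in both arguments and lies between $\rho'$ and $(\rho+\rho')/2$.

Take a visited node $v$, which represents $|v|$ original nodes, out of its community. Call $e(v,C)-\gamma|v||C|$ the *score* of a community $C$. Applying (2) after the visit shows that *the chosen community has maximal score, with $\gamma$ evaluated after the visit*.

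### B. Modularity

Erdős–Rényi modularity, $q-\langle q\rangle$, corresponds to the fixed resolution $\gamma=\bar p$. Let $\mu=0$. By the Chernoff and union bounds, whp every subset $C$ of a block $V$ satisfies

$$
e(C,V\setminus C)\ge0.9\,p_{\rm in}|C||V\setminus C|.\tag{3}
$$

When the algorithm stops, any two communities have $e(C,C')\le\gamma|C||C'|$, a property called $\gamma$-separation in Ref. [12]. Sum this over the other communities $C'$ in the block of $C$ and compare with (3). It follows that *the output is the planted partition whenever the final resolution is at most $0.8\,p_{\rm in}$*. Since $\bar p=(1/r+o(1))p_{\rm in}$, modularity recovers disconnected blocks for every $\beta$.

## IV. Limitations

### A. The valley

We first bound the number of edges in all sets at once. Let $\mathcal P$ be a fixed partition of the nodes into $n'$ groups of bounded size. Whp, for every union $U$ of $u$ groups and every $\lambda\ge0$,

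$$
\lambda e(U)\le(e^\lambda-1)p_{\rm in}\binom{|U|}2+u\log\frac{nL}u.\tag{4}
$$

Indeed, apply the Chernoff bound at the smallest value of $e(U)$ that violates (4) for some $\lambda$. A given $U$ then fails with probability at most $(u/(nL))^u$. There are at most $(en/u)^u$ choices of $U$, and $\sum_{u\ge1}(e/L)^u\to0$. Unless stated otherwise, the groups are single nodes.

Taking $e^\lambda=1/(|U|p)$ gives, for fixed $\varepsilon>0$,

$$
e(U)\le\frac{(1+o(1))L}{\log(1/(|U|p))}\,|U|\le\frac2\varepsilon|U|\qquad\text{if }|U|\le n^{-\varepsilon}/p.\tag{5}
$$

Taking $\lambda=1$ and summing over communities gives

$$
m_{\rm int}\le2p_{\rm in}M_{\rm int}+2nL.\tag{6}
$$

Call a partition *fine* if $M_{\rm int}<n/p$. A fine partition has at least $(1/2-o(1))k$ communities, each with $O(n/\sqrt k)$ nodes. It has $m_{\rm int}=O(nL)$ by (6). Using (1), and (4) with $e^\lambda=\rho/\bar p$, it also has $\mathcal S=O(nL)$. This is a fraction $O(L/k)$ of the planted surprise.

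**Proposition 1.** *Suppose that $\bar p=(1+o(1))p$, and that (4) holds for $\mathcal P$, possibly after deleting $O(n)$ edges. Then every coarsening of $\mathcal P$ with $n/p\le M_{\rm int}\le3n/p$ has*

$$
\mathcal S\le(\beta n'+o(n))L.
$$

*Proof.* Fix $\varepsilon>0$. By (5), the communities with at most $n^{-\varepsilon}/p$ nodes contain $O(n)$ edges in total. For the others, $\log(nL/u)\le(\beta+\varepsilon+o(1))L$. Summing (4) over them with $e^\lambda=L/\log L$ yields

$$
m_{\rm int}\le(\beta n'+\varepsilon n+o(n))\frac L{\log L}.
$$

Hence $\rho/\bar p\le(1+o(1))m_{\rm int}/n\le L$, and (1) gives the claim. ∎

No move can jump over this range of $M_{\rm int}$. A transfer from $C'$ to $C$ raises the sum of squared community sizes by at most $2|C||C'|\le|C|^2+|C'|^2$. That sum equals $2M_{\rm int}+n$, and it at most doubles. So *once a fine partition has surprise above the bound of Proposition 1, moves of whole groups that do not lower surprise lead only to fine partitions*. Bottleneck arguments of this kind are classical for planted problems [13].

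### B. Degree threshold

It remains to decide whether the algorithm climbs above this bound while its partition is still fine.

**Theorem.** *In the planted partition model of Sec. II B, the algorithm of Sec. II A whp behaves as follows.*

*(a) Let $\beta<1/3$, or let $1/2<\beta<2/3$ with $\beta\ne2j/(3j+1)$ for all integers $j$. Then the output is fine. It remains fine under any further moves that do not lower surprise.*

*(b) Let $1/3\le\beta<1/2$. Then the output is fine, or the first level takes more than $k/\log n$ sweeps.*

*(c) Let $\beta>2/3$ and $\mu=0$. Then the output is exactly the planted partition.*

In case (a), neither iterating the algorithm nor continuing with the Leiden algorithm [12] can repair the output.

The exponent has a simple informal explanation. In the first sweep, a node pairs up with a singleton unless it has two edges to an existing community. Once there are about $p^{-2}$ pairs, it nearly always has, and hardly any new communities appear. The high resolution prevents a few communities from outgrowing the rest, so they all reach a size of about $np^2$. The valley lies at size $1/p$. It is crossed when $np^3\gg1$, that is, when $k\gg n^{2/3}$.

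Appendices A and B make this precise below the threshold.

**Proposition 2.** *Let $1/2<\beta<2/3$ and $\delta=2-3\beta$. Whp, after the first $\lfloor n-n/L\rfloor$ visits, every community has at most $n^{2\beta-1+o(1)}$ nodes, and*

$$
\mathcal S\ge\big(\delta\lceil\beta/\delta\rceil-o(1)\big)\,n\log n.
$$

This partition is fine. Its surprise exceeds the bound of Proposition 1 provided $\beta/\delta$ is not an integer, which is the condition $\beta\ne2j/(3j+1)$. This proves (a) for $\beta>1/2$. Appendix C proves (c). Appendix D proves (b) and the rest of (a).

## V. Conclusion

Surprise adapts its resolution to the communities it has already found. This helps it to see small communities, but it also creates a valley that greedy optimization cannot cross once the small communities are good enough. The algorithm can then miss even the connected components of a graph, at degrees far above the logarithmic scale at which a matching competes with them. Splitting the graph into components first does not solve the problem, because the failure holds for every $\mu<1-1/r$. An output with many small communities thus need not reflect a preference of surprise. It should be compared with runs started from coarse partitions.

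The results are asymptotic, and three cases remain open. We prove recovery above $n^{2/3}$ only for $\mu=0$. For $\mu>0$ one must also show that the growing communities align with the blocks. At the exponents $1/2,4/7,3/5,\dots$ our bounds tie to leading order. Finally, we expect, but have not proved, that the alternative of a very long first level in (b) does not occur.

## Appendix A: The first sweep

Let $\beta>1/2$. Time $t\le T=\lfloor n-n/L\rfloor$ counts visits. A node is *active* once it has been visited or another node has joined it. At most $2t$ nodes are active, and all others are singletons. The *queue* of a zone consists of its $\lceil L^2/p\rceil$ inactive nodes of smallest label. A node leaves the queue only by becoming active. A node that is neither active nor queued is *fresh*.

We reveal the order one node at a time. At each visit we reveal the pairs between the visited node and all active or queued nodes. If the node has a neighbor in the queue of its zone, this determines its move, because any other inactive neighbor gives the same surprise and has a larger label. We stop if it has no such neighbor or if a queue cannot be filled. Before each visit, no pair at a fresh node has been revealed, and no pair of two unvisited nodes.

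The moves also depend on $m$. We therefore consider one run for each integer within a factor $1\pm1/L$ of $nk/2$, with that integer in place of $m$, stopped if $m_{\rm int}$ could exceed it. Each statement below fails with probability at most $e^{-cL^2}$. So whp they hold for all these runs, including the true one, and for the polynomially many instances that we use.

1. Each block has $t/r\pm L\sqrt t$ visited nodes.
2. The visited node has a neighbor in the queue of its zone.
3. Suppose the visited node $v$ is fresh. If some events $e(v,C)\ge j_C$, for distinct communities $C$ specified by the past, have conditional probabilities summing to at least $L^2$, then one of them occurs.
4. If events at successive visits have conditional probabilities $\pi_1,\pi_2,\dots$, then at most $2\sum_{s\le t}\pi_s+L^2$ of them occur by time $t$.

Statement 1 is Hoeffding's inequality. Statements 2 and 3 follow from independence. Statement 4 follows from the supermartingale $\exp(X_t-(e-1)\sum_{s\le t}\pi_s)$, where $X_t$ counts the events. We also assume (4) and that there are no isolated nodes, so that $\rho'>0$ while inactive nodes remain. The analysis of the first sweep is deterministic from here on.

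By statement 2, a visited node has an option with score $1-\gamma>0$. It therefore ends with a positive score, and never alone. Only unvisited nodes can leave a community, so each community loses at most one member, the node whose label it bears.

Let $N_t$ count the visits to nodes that were not fresh, and let $K_t$ count the communities of active nodes. Fix an integer $K$ with $L^3/p^2\le K\le n^{1-c}$, and consider the following property.

> (∗) No fresh node joins a one-node community while its zone has at least $K$ communities of two or more nodes.

**Lemma.** *If (∗) holds up to time $t$, then at most $2rK$ active nodes are unvisited, the queues are full, and*

$$
N_t=O(tKL/n+L^2),\qquad K_t\le rK+2N_t.\tag{A1}
$$

*If also $t\ge K$, then $M_{\rm int}\ge ct^2/K_t$.*

*Proof.* The unvisited active nodes of a zone lie in distinct communities of two or more nodes. By (∗), a fresh node raises their number only when it is below $K$. A visit to an active node does not raise it. By statement 4, there are $O(L^3/p)=o(K)$ visits to queued nodes. This proves the first claim, and statement 1 then shows that the queues are full. The next node is fresh except with probability $O(KL/n)$, which bounds $N_t$.

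By (∗), at most $rK+N_t$ communities have two or more nodes. An active node is left alone only when an active node departs, which happens at most $N_t$ times. This bounds $K_t$. For $t\ge K$ we have $N_t=o(t)$, and the last claim is the Cauchy–Schwarz inequality. ∎

We verify (∗) by induction on time, using the following test. Let $\rho^+$ and $\gamma^+$ be the internal density and resolution that would result if the fresh node joined an adjacent singleton. By (2), a community $C$ is strictly better than a singleton if

$$
e(v,C)-1>\gamma^+(|C|-1).\tag{A2}
$$

## Appendix B: Intermediate degrees

We prove Proposition 2. Take $K=\lceil L^3/p^2\rceil$ and fix $0<\eta<\delta/2$. Choose an integer $I>4r/\delta$, and put

$$
\varepsilon=3^{-I}\eta,\qquad\varepsilon_i=3^i\varepsilon,\qquad a_i(t)=n^{\varepsilon_i}(1+tp^2)\qquad(1\le i\le I).
$$

Let $\tau_i$ be the first time $t$ at which some community has at least $a_i(t)$ nodes.

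### 1. Estimates up to time $\min(\tau_I,T)$

All communities have at most $A=3n^{\eta}np^2$ nodes, and $A+1\le n^{-\delta/2}/p$. By (5), every set $U$ of at most $A+1$ nodes has $e(U)\le J|U|$, where $J=4/\delta$. Hence $m_{\rm int}=O(t)$ and $\rho'=(1+o(1))p$.

Next, $\rho\ge1/A$ after every visit. A move with $\Delta m_{\rm int}\ge1$ has $\Delta M_{\rm int}\le A$ and preserves this bound. For a move with $\Delta m_{\rm int}\le0$, apply (2) at the new partition. It gives $\Delta M_{\rm int}\le0$ and

$$
\Delta m_{\rm int}\ge\gamma\,\Delta M_{\rm int}\ge\rho\,\Delta M_{\rm int},
$$

so such a move does not lower $\rho$. Consequently

$$
\log(\rho/\rho')\ge(\delta-\eta-o(1))L,\qquad\gamma=\Theta(\rho/L).\tag{B1}
$$

By (2), every fresh node gains at least $cL$. Since $\mathcal S\le m_{\rm int}L$, we obtain $m_{\rm int}=\Theta(t)$ for $t\ge L^3$, as long as (A1) holds.

To verify (∗), suppose a zone has at least $K$ communities of two or more nodes. Then $t\ge K$. By the lemma and (B1), the number of these communities with at least $1/\gamma^+$ nodes is at most

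$$
4(\gamma^+)^2M_{\rm int}=O\!\left(\frac{t^2}{L^2M_{\rm int}}\right)=O(K_t/L^2)=o(K).
$$

A fresh node has two edges to each of the others with probability at least $cp^2$. By statement 3, one of them satisfies (A2).

### 2. No community runs ahead

Suppose that $\tau_I\le T$. We will see that at each scale many communities must grow together. They then offer later nodes so many edges that larger communities are no longer chosen.

Put $A_i=\lceil a_i(\tau_i)\rceil$. No community exceeds $A_i$ nodes up to time $\tau_i$, and one reaches that size. Its past and present members span at most $J(A_i+1)$ edges. So some node joined it with at most $3J$ edges, at a time $t_i\le\tau_i$ when it already had at least $A_i/2$ members. These definitions give

$$
a_i(t_i)\le A_i\le2a_i(t_i),\qquad A_{i+1}\ge\tfrac12n^{6\varepsilon}A_i,\qquad n^{\varepsilon}\le t_1<t_2<\dots<t_I.
$$

The score of that node was positive, so $\gamma\le6J/A_i$ at time $t_i$. By (B1), $M_{\rm int}\ge ct_iA_i/L$ at that time. Communities with fewer than $A_i/L^2$ nodes contribute at most $t_iA_i/L^2$ to $M_{\rm int}$. Hence some zone $Z_i$ contains a family $\mathcal F_i$ of communities, with sizes between $A_i/L^2$ and $A_i$, that covers at least $ct_i/L$ nodes. In particular, $|\mathcal F_i|\ge ct_i/(LA_i)$.

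Define

$$
R_i(j)=t_iA_i^{j-1}p^j,
$$

which decreases in $j$. Let $j_i$ be the largest $j\ge2$ with $R_i(j)\ge n^\varepsilon$, or $j_i=1$ if there is none. As $R_i(j)\le n^{1-j\delta/2}$, we have $j_i\le2/\delta$. By the choice of $I$, three indices $i<i'<i''$ share the same zone $Z$ and the same value $j$.

We claim that every fresh node of $Z$ visited at a time $t\in(t_i,t_{i'}]$ has at least $j$ edges to some community with at most $n^{-\varepsilon}A_{i'}$ members. For $j=1$ this is statement 2.

For $j\ge2$ we have $R_i(2)\ge1$, so $A_i/t_i\le A_i^2p^2$. If $t_ip^2\le1$, this is at most $16n^{2\varepsilon_i}p^2$. Otherwise $A_i/t_i\le4n^{\varepsilon_i}p^2$ directly. At time $t$, at least half of the communities in $\mathcal F_i$ therefore have size at most

$$
4t/|\mathcal F_i|=O(Ln^{2\varepsilon_i}tp^2)\le n^{-\varepsilon}A_{i'}.
$$

They still have at least $A_i/L^2-1$ members. Their probabilities of receiving $j$ edges sum to at least $cR_i(j)/L^{2j+1}\ge L^2$, and statement 3 proves the claim.

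A larger community with no more edges has a lower score. So such a node joins a community with more than $n^{-\varepsilon}A_{i'}$ members only if it has at least $j+1$ edges to it. At least half of the nodes covered by $\mathcal F_{i'}$ joined a community of that size. They did so after $t_i$, because $A_i\le n^{-\varepsilon}A_{i'}$. By (A1), all but $o(t_{i'}/L)$ of them were fresh. Thus at least $ct_{i'}/L$ fresh nodes had $j+1$ edges to one community.

Up to time $t_{i'}$, this event has conditional probability at most

$$
\sum_C(|C|p_{\rm in})^{j+1}=O(R_{i'}(j+1)),
$$

where the sum runs over the communities of active nodes. Statement 4 now gives $R_{i'}(j+1)\ge c/L$. But then

$$
R_{i''}(j+1)\ge R_{i'}(j+1)\,A_{i''}/A_{i'}\ge n^\varepsilon,
$$

which contradicts $j_{i''}=j$. Hence $\tau_I>T$, and the estimates above hold up to time $T$.

### 3. The gain per node

Let $n/L\le t\le T$. Communities with more than $1/(\gamma\sqrt L)$ members cover at most $4\gamma\sqrt L\,M_{\rm int}=o(t)$ nodes. Those with fewer than $t/(LK_t)$ members cover at most $t/L$ active nodes, and $t/(LK_t)\ge cnp^2/L^6$. So in every zone the communities between these two sizes cover at least $ct$ nodes.

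Put $j=\lceil\beta/\delta\rceil$. For a fresh node, their probabilities of receiving $j$ edges sum to at least

$$
c\,tp\,(np^3/L^6)^{j-1}=n^{\beta-(j-1)\delta-o(1)}\ge L^2.
$$

By statement 3, (2) and (B1), the node gains at least $(j-L^{-1/2})(\delta-\eta-o(1))L$. There are $n-o(n)$ such visits, and no visit lowers $\mathcal S$. As $\eta$ is arbitrary, Proposition 2 follows. ∎

## Appendix C: High degrees

Let $\mu=0$ and $\beta>2/3$. Take $K=\lceil k/L^8\rceil$ and consider times $t\le n/L^2$. As long as (∗) holds, (A1) gives $K_t\le(r+o(1))K$.

We need one inequality. Let $z=e^w>1$, let $y=(z-1)/w$, and write $y=z^\theta$ with $0\le\theta\le1$. Since $\theta-\theta^i\le(i-1)\theta(1-\theta)$,

$$
\phi(y)=1+\theta(z-1)-z^\theta=\sum_{i\ge2}(\theta-\theta^i)\frac{w^i}{i!}\le\frac14\sum_{i\ge2}(i-1)\frac{w^i}{i!}=\frac{\phi(z)}4.\tag{C1}
$$

To verify (∗), suppose a block has at least $K$ communities of two or more nodes. Let $n_t$ be the number of active nodes, and put $a=n_t/(rK)=O(L^6/p)$. Define $h(x)=p_{\rm in}\phi(x/p_{\rm in})$ for $x\ge p_{\rm in}$, and $h(x)=0$ otherwise. Sum (4) over the communities of active nodes, optimize $\lambda$, and apply Jensen's inequality. This gives

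$$
M_{\rm int}h(\rho)\le n_t\log(2nL/a).
$$

By the lemma, $M_{\rm int}\ge cn_ta$. If $a\to\infty$, Cauchy–Schwarz improves this to $(1/2-o(1))n_ta$. Also $h(\rho^+)\le h(\rho)+L/M_{\rm int}$. Hence

$$
a\,h(\rho^+)=O(L),\qquad\text{and}\qquad a\,h(\rho^+)\le(2+o(1))\log(2nL/a)\quad\text{if }a\to\infty.\tag{C2}
$$

Recall that always $\rho'\le\bar p<p_{\rm in}$. We distinguish two cases.

*Case $ap\le\exp(-L^{2/3})$.* If $\rho^+\le1/(aL)$, then $a\gamma^+=o(1)$. Otherwise $\log(\rho^+/p_{\rm in})\ge L^{2/3}/2$. Then (C2) gives $a\rho^+=O(L^{1/3})$, and again $a\gamma^+=o(1)$. At least $K/2$ communities in the block have between $2$ and $2ra$ members, and two edges to any of them satisfy (A2). Since $Kp^2\ge L^3$, statement 3 applies.

*Case $ap>\exp(-L^{2/3})$.* Now $a=n^{o(1)}/p$, and the block has $(1+o(1))aK$ active nodes. At least $K/10$ of its communities thus have a size $s$ between $2$ and $1.2a$. Let $g\ge\gamma^+$ be the logarithmic mean of $\max(\rho^+,p_{\rm in})$ and $p_{\rm in}$. By (C1) and (C2),

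$$
s\,h(g)\le(0.6+o(1))\log k,\qquad ag=O(L^6),\qquad g/p_{\rm in}=n^{o(1)}.
$$

Having $j=\lfloor gs\rfloor+2$ edges to such a community satisfies (A2). If $gs<1$, this has probability at least $p^2$. Otherwise $s=n^{o(1)}/p$, so $j^2/s\to0$ and $sp^2\to0$. With $\nu=sp_{\rm in}$, the probability of exactly $j$ edges is then

$$
(1+o(1))\frac{e^{-\nu}\nu^j}{j!}\ge\frac{e^{-\nu\phi(j/\nu)}}{3\sqrt j}\ge\frac{e^{-sh(g)}}{3\sqrt j}\Big(\frac\nu j\Big)^2\ge k^{-0.6-o(1)}.
$$

The middle inequality uses $\phi'=\log$ and $j-gs\le2$. The probabilities sum to at least $L^2$, so statement 3 applies again. This proves (∗).

At time $\lfloor n/L^2\rfloor$, the lemma now gives $pM_{\rm int}\ge cnL^4$. By the Chernoff bound and a union bound over at most $n^n$ partitions, whp every refinement of the blocks with $pM_{\rm int}\ge nL^2$ has $\rho=(1+o(1))p_{\rm in}$. So $\rho/\bar p\to r$ at that time, and $\mathcal S\ge cnL^4$ by (1).

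The output has at least this surprise. By (1) and (6), it has $pM_{\rm int}\ge cnL^3$, and hence also $\rho=(1+o(1))p_{\rm in}$. If all edges are internal, the output is the planted partition, because the blocks are connected. Otherwise

$$
\gamma\le(\rho+\bar p)/2\le(3/4+o(1))p_{\rm in},
$$

and Sec. III B gives the same conclusion. This proves (c). ∎

## Appendix D: Low degrees

Let $\beta<1/2$ and fix the visiting orders. Consider the *lexicographic process*, in which a visited node chooses a community with the most edges to it and, among these, the fewest other members. Remaining ties are broken as before. We run it for $\lfloor k/L\rfloor$ sweeps.

Always $\gamma\le1/\log(1/\bar p)=O(1/L)$, so among communities of bounded size the scores are ordered lexicographically. The first level of the algorithm therefore agrees with this process as long as sizes stay bounded. We show that whp they do.

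### 1. Untouched pairs

Call a pair *touched* once its two nodes have shared a community. Condition on the trajectory up to a given time, and on which touched pairs are edges. Deleting an untouched edge changes no chosen option and improves no other option, so the trajectory stays the same. The conditioning is thus a decreasing event in the untouched pairs. Harris's inequality [14] says that increasing and decreasing events of independent variables are negatively correlated. Hence the untouched edges are stochastically dominated by the original model.

The Chernoff bound now gives the following whp, for all times, nodes $v$ and integers $s$. If at least a quarter of the zone of $v$ lies in communities of size at most $s$, then $v$ has at most $(1-c)k$ untouched edges to larger communities.

While all sizes are at most a constant $B$, a sweep touches at most $4B$ pairs at $v$. Indeed, $v$ belongs to at most two communities during the sweep, and each receives at most $B$ arrivals, since these stay until the sweep ends. So only $o(k)$ pairs at $v$ are touched. Under the condition above, $v$ therefore has a neighbor in a community of size at most $s$.

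### 2. Bounded sizes

Since $1/(1-\beta)<2$, (5) provides an integer $d$ such that sets of bounded size satisfy

$$
e(U)\le(2-4/d)|U|.\tag{D1}
$$

Put $s_i=(4d)^{i-1}$ and $B=ds_5$. Suppose that a community in a zone $Z$ is the first to exceed size $B$, and consider the process up to that moment. Let $\theta_i$ be the first time at which less than a quarter of $Z$ lies in communities of size at most $s_i$.

Up to time $\theta_i$, no community in $Z$ exceeds size $ds_i$. Suppose one did, and consider the last earlier time at which it had $s_i+1$ members. Every later arrival had a neighbor in a smaller community, and so brought at least two edges. Let $U$ consist of the first $ds_i+1$ distinct members from that time on. Then $e(U)\ge2(|U|-s_i-1)$, contrary to (D1). In particular, the times $\theta_1\le\dots\le\theta_5$ all occur before size $B$ is exceeded.

Now consider

$$
H_i=\sum_{C\subseteq Z}\min(|C|,ds_i).
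$$

It equals $|Z|$ at time $\theta_i$, and is at most $|Z|/2$ at time $\theta_{i+1}$. A move that leaves $m_{\rm int}$ unchanged goes to a community with at least two fewer members, and does not lower $H_i$. Every other move raises $m_{\rm int}$ and lowers $H_i$ by at most one. So $Z$ gains at least $|Z|/2$ internal edges between $\theta_i$ and $\theta_{i+1}$. It then has at least $2|Z|$ at time $\theta_5$, contrary to (D1).

Thus all sizes stay at most $B$. At most $2n$ moves raise $m_{\rm int}$, each raising $M_{\rm int}$ by at most $B$, and all other moves lower $M_{\rm int}$. There are therefore $O(n)$ moves and $O(n)$ touched pairs.

### 3. Comparison with the valley

One of the first $\lceil L\rceil$ sweeps has $O(n/L)$ moves. After it, all but $O(n/L)$ nodes have a neighbor in their own community. The partition is fine, with $m_{\rm int}\ge n/2-o(n)$ and $\rho\ge c$. By (1),

$$
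\mathcal S\ge\Big(\frac{1-\beta}2-o(1)\Big)nL.\tag{D2}
$$

For $\beta<1/3$ this exceeds the bound of Proposition 1 with $n'=n$, which completes (a).

For (b), suppose that the first level ends within $k/L$ sweeps, in a partition $\mathcal P$. Its groups have between $2$ and $B$ nodes, so $n'\le n/2$. All later partitions are coarsenings of $\mathcal P$. Property (4) is decreasing in the edges, so by the domination above it holds whp for $\mathcal P$ once the $O(n)$ touched edges are deleted. Proposition 1 then bounds the valley by $(\beta/2+o(1))nL$. This is below (D2) for every $\beta<1/2$, so the output is fine. ∎
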